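# Kernel estimation of the conditional density and mode from a block of censored order statistics with a functional covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider right-censored data with a functional covariate, of which only a block of consecutive order statistics is kept. The block is a fixed proportion of the sample, and the numbers of records lost below and above it are unknown. The data are algebraically α-mixing. The censoring times are i.i.d., independent of the responses and covariates, and have a positive hazard rate. Under the usual smoothness and bandwidth conditions, the Kaplan–Meier weighted mode estimator computed on the block converges to the upper end of the block whenever the conditional density is positive there. We show that the relative number of records above the block is identified if and only if the hazard of the response depends on the covariate within the block. In that case we give an explicit estimator of this number. It is asymptotically normal at the parametric rate without any smoothness in the covariate, and it is locally asymptotically minimax for independent data. Under the same kernel conditions, it restores the known full-sample almost complete rates for a mode inside the block and for the density given survival to the start of the block.

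**Key words:** conditional mode; censored data; truncation; population size; functional random variable; semiparametric efficiency.

**AMS 2020 Mathematics Subject Classification:** 62G05; 62G20; 62N01; 62R10.

**Résumé.** On n'observe qu'un bloc de statistiques d'ordre de données censurées à covariable fonctionnelle. Sous une censure indépendante de taux positif, la proportion d'observations situées au-delà du bloc est identifiée si et seulement si le taux de hasard y dépend de la covariable. Nous l'estimons à la vitesse paramétrique, de façon efficace pour des données indépendantes, et nous corrigeons ainsi les estimateurs à noyau de la densité et du mode conditionnels.

## Introduction

Kernel estimators of a conditional density usually handle censoring by weighting each uncensored response with the inverse of a Kaplan–Meier estimator. This approach was studied by Khardani et al. (2010) and Liang and Peng (2010). Dabana et al. (2024) gave almost complete rates for a functional covariate and algebraically α-mixing data.

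The numerical study of Dabana et al. (2024) has a feature that their theory does not cover. The observations are sorted by observed time, and the estimators are evaluated on blocks such as the ranks 151 to 250 out of 600. This raises a question: *what can be learned from such a block alone?* If the number $s$ of records above the block is known, it suffices to add it to every risk set. The real problem arises when $s$ is unknown, as in a register that receives a unit only when it fails or is withdrawn.

The literature on truncation suggests a negative answer. Without censoring, one can estimate only the law of the response given that it lies below the truncation limit (Woodroofe (1985); Lagakos et al. (1988)). Further inference has relied on a parametric law (Sanathanan (1977)) or on a regression model for the hazard (Finkelstein et al. (1993); Lin and Yip (1999); Zilberstein et al. (2026)). In other designs, Hiabu et al. (2023) identify a competing risks copula from exclusion restrictions, and the preprint arXiv:2612.11229 identifies a recording probability from retained censoring times. Neither addresses an unknown number of survivors.

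We show that independent censoring changes the answer. A subject censored at time $t$ is a random draw from all those at risk at $t$, including those who will never be recorded. Failures remove subjects selectively. The speed at which the covariates of the censored subjects drift therefore reveals the size of the risk set. This is the principle of the change-in-ratio method of animal ecology (Kelker (1940); Chapman (1955); Udevitz and Pollock (1991, 1995)), developed there for finitely many classes and sampling occasions. To our knowledge it has not been applied to truncated censored data. Nor do we know of an efficiency bound, or an estimator attaining one, for continuous time, an unknown sampling intensity and an arbitrary covariate.

In this work we obtain both. With $N$ the full sample size, $\Lambda$ the cumulative censoring hazard and $(a,b]$ the limiting range of the block, the optimal asymptotic variance for $s$ is $N/I$, where

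$$
I=\left(E\left[\Big(\int_a^b\frac{d\Lambda(t)}{P(T>t\mid X)}\Big)^{-1}\right]\right)^{-1}-\int_a^b\frac{d\Lambda(t)}{P(T>t)} . \tag{1}
$$

Section 1 constructs the estimators and Section 2 lists the assumptions. Section 3 contains the main results, and Section 4 evaluates (1) in an example. The lemmas are proved in Section 5.

## 1. Construction of estimators

Let $(Y_i,C_i,X_i)_{1\le i\le N}$ be distributed as $(Y,C,X)$. Here $Y,C\ge0$, and $X$ has law $\mu$ on a separable semi-metric space $(\mathcal F,d)$ with its Borel σ-field. Put $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb I_{\{Y_i\le C_i\}}$. Let $f(y|x)$ and $S(y|x)$ be the conditional density and survival function of $Y$. Let $\bar G=\exp(-\Lambda)$ be the survival function of $C$, and set

$$R(t,x)=\bar G(t)S(t|x),\qquad R(t)=E\,R(t,X).$$

Fix $0\le a<b<\tau$ and let

$$r=\lfloor N(1-R(a))\rfloor,\qquad s=\lfloor NR(b)\rfloor,\qquad n=N-r-s.$$

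We observe only the triples $(T_i,\delta_i,X_i)$ for $i$ in the set $\mathcal I$ of indices whose $T_i$ have ranks $r+1,\dots,r+n$. The numbers $N,r,s$ are unknown. Write $a_N=T_{(r)}$ (with $T_{(0)}=0$), $b_N=T_{(r+n)}$ and $W=(a_N,b_N]$. Integrals without limits are over $W$.

**Classes.** Fix a dense sequence in $\mathcal F$ and integers $k=k_n\to\infty$ with $k\le\log n$. Let $B_1,\dots,B_k$ be the Voronoi cells of its first $k$ points, with ties going to the smallest index. Put $\psi_0=1$ and

$$\psi_j=(1-k^{-1})\mathbb I_{B_j}+k^{-2},\qquad 1\le j\le k,$$

so that $\sum_{j\ge1}\psi_j=1$. For $0\le j\le k$ define

$$A_j(t)=\sum_{i\in\mathcal I}\psi_j(X_i)\mathbb I_{\{T_i\ge t\}},\qquad D_j(t)=\sum_{i\in\mathcal I}\psi_j(X_i)(1-\delta_i)\mathbb I_{\{T_i\le t\}}.$$

**The uncorrected estimator.** Let $K_i=K(d(x,X_i)/h_K)$ and $H_i(y)=H((y-T_i)/h_H)$, where $K$ and $H$ are kernels. Treating the block as a sample, the estimator of Dabana et al. (2024) is

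$$\check f(y|x)=\frac{\sum_{i\in\mathcal I}\delta_i\check G(T_i)^{-1}K_iH_i(y)}{h_H\sum_{i\in\mathcal I}K_i},\qquad \check G(t)=\prod_{i\in\mathcal I,\,T_i<t}\Big(1-\frac{1-\delta_i}{A_0(T_i)}\Big).$$

The left-continuous version of $\check G$ avoids a division by zero at the last record.

**The estimator of $s$.** For a trial value $z>0$ of $s$, let

$$\Lambda_z(t)=\int_{(a_N,t]}\frac{dD_0}{A_0+z},\qquad \omega_i(z)=\frac{1-\delta_i-\Lambda_z(T_i)}{\Lambda_z(b_N)} .$$

The weights $\omega_i(z)$ let the recorded subjects stand in for the missing ones. Since $D_0(b_N)=\int(A_0+z)\,d\Lambda_z$, they satisfy $\sum_{i\in\mathcal I}\omega_i(z)=z$.

We first build a pilot estimator. For $t\in W$ put $w_t=\mathbb I_{(a_N,t]}-D_0(t)/D_0(b_N)$ and

$$\Delta_j(t)=\int w_t\,dD_j,\qquad U_j(t)=\int w_t\,(A_j\,dD_0-A_0\,dD_j).$$

Let $\tilde s=U_j(t)/\Delta_j(t)$, evaluated at a pair $(j,t)$ that maximizes $|\Delta_j(t)|$. Put $\tilde s_j=\sum_{i\in\mathcal I}\omega_i(\tilde s)\psi_j(X_i)$, so that $\tilde s_0=\sum_{j\ge1}\tilde s_j=\tilde s$. Next let

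$$L_j=\int\frac{dD_j}{A_j+\tilde s_j},\qquad V_j=\int\frac{dD_j}{(A_j+\tilde s_j)^2},\qquad \bar V=\Big(\sum_{j\ge1}\frac1{V_j}\Big)^{-1},\qquad \bar L=\bar V\sum_{j\ge1}\frac{L_j}{V_j}.$$

Our estimator is

$$\hat s=\tilde s+\frac{\bar L-L_0}{\bar V-V_0}. \tag{2}$$

We set $\hat s=n$ if a denominator vanishes or an estimated count is not positive. Formula (2) adjusts $\tilde s$ so that the classwise and pooled Nelson–Aalen estimators of the censoring hazard agree. The comparison is in the spirit of Hausman (1978).

**The corrected estimator.** We define

$$\hat f(y|x)=\frac{\sum_{i\in\mathcal I}\delta_i\exp\{\Lambda_{\hat s}(T_i)\}K_iH_i(y)}{h_H\sum_{i\in\mathcal I}\{1+\omega_i(\hat s)\}K_i}. \tag{3}$$

Its target is $f_a(y|x)=f(y|x)/S(a|x)$, which equals $f(y|x)$ when $a=0$. Finally, $\check\theta(x)$ and $\hat\theta(x)$ denote maximizers of $\check f(\cdot|x)$ and $\hat f(\cdot|x)$ over $[T_{(r+1)},T_{(r+n)}]$.

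## 2. Assumptions

The letters $c,c'$ denote positive constants that may change from line to line. We write $\phi=P(d(x,X)\le h_K)$, where $x$ is the fixed point of estimation.

**(H1)** The sequence $(Y_i,X_i)$ is strictly stationary and α-mixing, with $\alpha(l)\le cl^{-\gamma}$ for some $\gamma>4$. The $Y_i$ are almost surely distinct. The $C_i$ are i.i.d. with a continuous law and are independent of this sequence.

**(H2)** On $[0,\tau]$, $C$ has a hazard rate $\lambda$ bounded away from $0$ and $\infty$. The density $f$ is bounded on $[0,\tau]\times\mathcal F$, and $\inf_{x'}S(\tau|x')>0$.

**(H3)** For some $t\in(a,b]$, the variable $S(t|X)/S(a|X)$ is not almost surely constant.

**(H4)** For some $\beta_1,\beta_2>0$, all $y,y'\in[0,\tau]$ and all $x'$ near $x$,
$$|f(y'|x')-f(y|x)|\le c\,\{d(x,x')^{\beta_1}+|y-y'|^{\beta_2}\}.$$

**(H5)** We have $\phi>0$. For some $\epsilon\in(0,1]$ with $\gamma\ge1+1/\epsilon$,
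$$\sup_{i\ne j}P\big(d(x,X_i)\vee d(x,X_j)\le h_K\big)\le c\,\phi^{1+\epsilon}.$$
The conditional densities of $(Y_i,Y_j)$ given $(X_i,X_j)$, $i\neq j$, are uniformly bounded.

**(H6)** We have $c\,\mathbb I_{[0,1]}\le K\le c'\,\mathbb I_{[0,1]}$, and $H$ is a Lipschitz probability density supported in $[-1,1]$.

**(H7)** We have $h_K,h_H\to0$ and $Nh_H\phi\ge N^\eta$ for some $\eta>10/(\gamma+1)$.

**(H8)** There is $\theta(x)\in(a,b)$ such that $f(\theta(x)|x)-f(y|x)\ge c\,(y-\theta(x))^2$ on a neighbourhood of $[a,b]$ in $[0,\tau]$.

**Remark 1 (Comments on assumptions).** Condition (H3) says that the hazard of $Y$ depends on $X$ somewhere in the block. Conditions (H4)–(H8) are of the usual type and are needed only for the kernel estimators. The independence in (H1) is stronger than the conditional independence assumed by Dabana et al. (2024). It holds in their simulations, and it is the setting in which unconditional Kaplan–Meier weights are appropriate. Remark 3 shows that conditional independence would not suffice here.

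We write $\xi_N=O_{a.co.}(c_N)$ if $\sum_NP(|\xi_N|>Mc_N)<\infty$ for some $M$. We write $\xi_N=\tilde O(c_N)$ if this holds with $M$ replaced by a power of $\log N$. Put

$$\varepsilon_N=\sqrt{\frac{\log N}{N}},\qquad \varrho_N=h_K^{\beta_1}+h_H^{\beta_2}+\sqrt{\frac{\log N}{Nh_H\phi}}.$$

The proofs also use the quantities

$$N_j(t)=\sum_{i\le N}\psi_j(X_i)\mathbb I_{\{T_i\ge t\}},\qquad s_j=\sum_{i\le N}\psi_j(X_i)\mathbb I_{\{T_i>b_N\}},\qquad R_j(t)=E[\psi_j(X)R(t,X)].$$

On $W$ we have $N_j=A_j+s_j$, and on $[0,\tau]$ we have $R_j\ge ck^{-2}$.

Finally, let $M_i(t)=(1-\delta_i)\mathbb I_{\{T_i\le t\}}-\Lambda(T_i\wedge t)$. Consider the filtration that contains all the $(Y_i,X_i)$ at time $0$ and reveals the $C_i$ as they occur. Under (H1)–(H2), the $M_i$ are orthogonal martingales on $[0,\tau]$ with $\langle M_i\rangle(t)=\Lambda(T_i\wedge t)$, and $a_N,b_N$ are stopping times.

## 3. Main results

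### 3.1. The limit of the uncorrected estimators

For $a\le y<b$ let

$$\Gamma(y)=\exp\int_a^y\frac{R(b)}{R(t)-R(b)}\,d\Lambda(t),$$

and put $\Gamma=1$ on $[0,a]$. By (H2), $\lambda\ge c$ and $R(t)-R(b)\le c'(b-t)$. Hence $\Gamma(y)\to\infty$ as $y\uparrow b$.

**Theorem 1.** *Under (H1), (H2) and (H4)–(H7), almost surely and uniformly on compact subsets of $(a,b)$,*

$$\check f(y|x)\longrightarrow\frac{\bar G(a)\,\Gamma(y)\,f(y|x)}{R(a,x)-R(b,x)} . \tag{4}$$

*If $f(b|x)>0$, then $\check\theta(x)\to b$ almost surely.*

**Proof of Theorem 1.** We use the following two lemmas.

**Lemma 1.** *Under (H1)–(H2), $|a_N-a|+|b_N-b|=O_{a.co.}(\varepsilon_N)$. Uniformly in $0\le j\le k$,*

$$\sup_{t\le\tau}|N_j(t)-NR_j(t)|+\sup_{t\in W}\Big|D_j(t)-N\int_a^tR_j\,d\Lambda\Big|=O_{a.co.}(N\varepsilon_N).$$

*Uniformly in $z\ge s/2$ and $t\in W$,*

$$|\Lambda_z(t)-\Lambda(t)+\Lambda(a)|\le c|z-s|/N+O_{a.co.}(\varepsilon_N).$$

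**Lemma 2.** *Assume (H1), (H2) and (H4)–(H7). Fix $\tau'\in(b,\tau)$ and put*

$$f^*(y)=\frac{1}{Nh_HEK_1}\sum_{i\le N}\frac{\delta_iK_iH_i(y)}{\bar G(T_i)}.$$

*(i) We have $f^*(y)\le f(y|x)+O_{a.co.}(\varrho_N)$ uniformly on $[0,\tau']$, and $|f^*(y)-f(y|x)|=O_{a.co.}(\varrho_N)$ uniformly on $[h_H,\tau']$.*

*(ii) For any uniformly bounded sequence of deterministic functions $g_N$,*

$$\frac{\sum_{i\le N}K_i\,g_N(T_i,\delta_i)}{NEK_1}=\frac{E[K_1g_N(T_1,\delta_1)]}{EK_1}+O_{a.co.}(\varrho_N).$$

Fix $b_1\in(a,b)$. Up to time $b_1$ we eventually have $A_0=N_0-s\ge cN$. By Lemma 1 and an integration by parts, uniformly for $t\in(a_N,b_1]$,

$$-\log\check G(t)=\int_{(a_N,t)}\frac{dD_0}{A_0}+O(N^{-1})=\int_a^t\frac{R\,d\Lambda}{R-R(b)}+o(1).$$

Therefore $\check G(t)^{-1}=\bar G(a)\Gamma(t)\bar G(t)^{-1}(1+o(1))$.

Apply Lemma 2(ii) to the indicators of intervals slightly smaller and slightly larger than $(a,b]$. This gives

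$$\frac{\sum_{i\in\mathcal I}K_i}{NEK_1}\to R(a,x)-R(b,x)>0.$$

Since $\Gamma$ is continuous on $[0,b)$, Lemma 2(i) gives (4). It also shows that, for each $b_2<b$, the supremum of $\check f(\cdot|x)$ over $[T_{(r+1)},b_2]$ is eventually below a deterministic constant. If $f(b|x)>0$, the limit in (4) exceeds that constant at some point of $(b_2,b)$. Thus $b_2<\check\theta(x)\le b_N$ eventually. ∎

**Remark 2.** If $\lambda$ and the density of $T$ are continuous at $b$, then $\Gamma(y)=(b-y)^{-\kappa+o(1)}$ with $\kappa=P(\delta=0\mid T=b)$. The pole is therefore weak under light censoring, and we do not claim that it explains the finite-sample tables of Dabana et al. (2024).

### 3.2. Identification

Let $Q$ be the law of $(T,\delta,X)$ given $a<T\le b$, which is the limiting law of a record of the block. Let $\rho=R(b)/(R(a)-R(b))=\lim s/n$.

**Theorem 2.** *Consider the laws of $(Y,C,X)$ that satisfy (H2) and have $C$ independent of $(Y,X)$.*

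*(i) If such a law satisfies (H3), then every such law with the same $Q$ has the same $\rho$. It also has the same $\lambda$ and $f_a$ almost everywhere on $(a,b]$.*

*(ii) If it does not satisfy (H3), then every value $\rho'>0$ is compatible with $Q$. If moreover $f(\cdot|x)$ is continuous and positive at $b$, the compatible laws can be chosen so that their modes on $[a,b]$ tend to $b$ as $\rho'\to0$.*

**Proof of Theorem 2.** Put $\pi=R(a)-R(b)$ and

$$Q_t(dx)=Q(T\ge t,X\in dx),\qquad \nu(dx)=R(b,x)\mu(dx)/\pi.$$

The measure $\nu$ has mass $\rho$, and $Q_t+\nu=R(t,\cdot)\mu/\pi$. Since $\lambda>0$, the law $\mu_t$ of $X$ given $T=t$ and $\delta=0$ is determined by $Q$ for almost every $t$. By independence, $\mu_t=R(t,\cdot)\mu/R(t)$. Hence

$$\{Q_t(\mathcal F)+\rho\}\,\mu_t=Q_t+\nu . \tag{5}$$

(i) If $(\rho',\nu')$ also solves (5), then $(\rho-\rho')\mu_t=\nu-\nu'$ for almost every $t$. If $\rho\ne\rho'$, then $\mu_t$ does not depend on $t$, which contradicts (H3). Thus $\rho=\rho'$ and $\nu=\nu'$. We then recover

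$$d\Lambda(t)=\frac{Q(T\in dt,\delta=0)}{Q_t(\mathcal F)+\rho}.$$

The density of $Q_t+\nu$ with respect to $Q_a+\nu$ is $R(t,x)/R(a,x)$, which then gives $S(t|x)/S(a|x)$.

(ii) In this case $X$ is independent of $(T,\delta)$ under $Q$. Let $p_0,p_1$ be the subdensities of $T$ under $Q$ for $\delta=0,1$. Take $X$ with its $Q$-law, and take $X,Y,C$ independent. On $(a,b]$, give $Y$ and $C$ the hazard rates

$$\frac{p_1(t)}{Q_t(\mathcal F)+\rho'}\qquad\text{and}\qquad\frac{p_0(t)}{Q_t(\mathcal F)+\rho'},$$

and give both the hazard rate $1$ elsewhere. Then $P(T>t\mid T>a)=(Q_t(\mathcal F)+\rho')/(1+\rho')$, so this law produces $Q$ and $\rho'$.

Its density for $Y$ on $(a,b]$ is proportional to

$$p_1(y)\exp\int_a^y\frac{p_0(t)\,dt}{Q_t(\mathcal F)+\rho'},$$

and $p_1$ is proportional to $f(\cdot|x)\bar G$. As $\rho'\to0$, the exponential stays bounded on each $[a,b_2]$ with $b_2<b$ and tends to infinity at $b$. The claim about the modes follows. ∎

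**Remark 3.** Suppose there is no censoring on $(a,b]$, or that $Y$ and $C$ are only independent given $X$. Then the construction in (ii) can be carried out separately for each $x$, and $\nu$ can be multiplied by any positive constant without changing $Q$. It is independent censoring that makes $\rho$ identifiable.

### 3.3. The asymptotic normality of the estimator of $s$

Define

$$v(x)=\int_a^b\frac{d\Lambda(t)}{R(t,x)},\qquad v_0=\int_a^b\frac{d\Lambda}{R},\qquad \bar v=\frac1{E[1/v(X)]},$$

$$q(x)=\frac{\bar v}{v(x)},\qquad u(t,x)=\frac{q(x)}{R(t,x)}-\frac1{R(t)}.$$

Then $Eq(X)=1$, and (1) reads $I=\bar v-v_0$. Direct computation gives, for all $t$ and $x$,

$$E[u(t,X)R(t,X)]=0,\qquad \int_a^bu(t,x)\,d\Lambda(t)=I,\qquad E\int_a^bu(t,X)^2R(t,X)\,d\Lambda(t)=I. \tag{6}$$

By the last identity, $I>0$ if and only if (H3) holds.

**Theorem 3.** *Under (H1)–(H3),*

$$\hat s-s=O_{a.co.}\big(\sqrt{N\log N}\big),\qquad \frac{\hat s-s}{\sqrt N}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1/I),\qquad N(\bar V-V_0)\to I\ \ a.s.$$

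In particular, $\hat s\pm1.96\,(\bar V-V_0)^{-1/2}$ is an asymptotic 95% confidence interval computed from the block alone. The serial dependence of $(Y_i,X_i)$ has no effect on the limit law.

**Proof of Theorem 3.** Put

$$v_j=\int_a^b\frac{d\Lambda}{R_j},\qquad \bar v_k=\Big(\sum_{j\ge1}\frac1{v_j}\Big)^{-1},\qquad u_k(t,x)=\sum_{j\ge1}\frac{\bar v_k\,\psi_j(x)}{v_jR_j(t)}-\frac1{R(t)},$$

and $Z_j=\int dD_j/N_j-\int d\Lambda$. We need three lemmas, all under (H1)–(H3).

**Lemma 3.** *The sequence $u_k$ is uniformly bounded, $\bar v_k\to\bar v$, and $u_k\to u$ in $L^2(dt\otimes\mu)$ on $(a,b]\times\mathcal F$.*

**Lemma 4.** *We have $\max_{0\le j\le k}|\tilde s_j-s_j|=\tilde O(N^{1/2})$.*

**Lemma 5.** *Uniformly in $0\le j\le k$,*

$$Z_j=\frac1N\sum_{i\le N}\int_a^b\frac{\psi_j(X_i)}{R_j(t)}\,dM_i(t)+\tilde O(N^{-3/4})=\tilde O(N^{-1/2}).$$

By Lemmas 1 and 4, both $N_j$ and $A_j+\tilde s_j$ equal $NR_j(1+\tilde O(N^{-1/2}))$ on $W$. An integration by parts then gives

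$$NV_j=v_j\big(1+\tilde O(N^{-1/2})\big). \tag{7}$$

With Lemma 3, this proves the third assertion. Next,

$$L_j-\int\frac{dD_j}{N_j}=-(\tilde s_j-s_j)\int\frac{dD_j}{(A_j+\tilde s_j)N_j},$$

so that

$$L_j=\int d\Lambda+Z_j-V_j(\tilde s_j-s_j)+\tilde O(N^{-1}).$$

Average this over $j\ge1$ with the weights $\bar V/V_j$, and subtract the equation for $j=0$. Since $\sum_{j\ge1}(\tilde s_j-s_j)=\tilde s-s$, the pilot error cancels in (2), leaving

$$(\bar V-V_0)(\hat s-s)=\sum_{j\ge1}\frac{\bar V}{V_j}Z_j-Z_0+\tilde O(N^{-1}).$$

By (7) and Lemma 5,

$$\hat s-s=\frac1{\bar v_k-v_0}\sum_{i\le N}\int_a^bu_k(t,X_i)\,dM_i(t)+\tilde O(N^{1/4}). \tag{8}$$

Given all the $(Y_i,X_i)$, the summands in (8) are independent, centred and uniformly bounded. Hoeffding's inequality gives the first assertion.

By orthogonality and Lemma 3, replacing $u_k$ by $u$ changes the sum by a term of variance $o(N)$. Thus

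$$\frac{\hat s-s}{\sqrt N}=\frac1{I\sqrt N}\sum_{i\le N}\xi_i+o_P(1),\qquad \xi_i=\int_a^bu(t,X_i)\,dM_i(t). \tag{9}$$

The conditional variance of $\xi_i$ is a bounded function of $(Y_i,X_i)$, with mean $I$ by (6). The ergodic theorem and the conditional Lindeberg theorem give the second assertion. ∎

### 3.4. Efficiency

Let $J=(a',b']$ with $b<b'<\tau$ and $0\le a'<a$, taking $a'=0$ if $a=0$. Let $I_J,q_J,u_J,\xi^J_i$ be defined as above with $J$ in place of $(a,b]$. Clearly $I_J\to I$ as $J$ shrinks to $(a,b]$.

Let $\ell$ be a bounded, uniformly continuous, even loss function that is nondecreasing on $[0,\infty)$. Let $\mathcal Z$ be a standard normal variable.

**Theorem 4.** *Assume (H1)–(H3), with i.i.d. observations of law $P$. For $z\ge0$ and large $N$ there are designs $\mathcal E_{N,z}$ with the following properties. The observations are i.i.d., and their law satisfies (H1)–(H3) and lies within $O(N^{-1/2})$ of $P$ in total variation. The block has size $n$, with $r+O(\sqrt N)$ records below it and $s(z)=s+\lfloor z\sqrt N\rfloor$ above it. Every estimator $s^*$ based on the block satisfies*

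$$\sup_{z_0>0}\ \liminf_{N\to\infty}\ \sup_{0\le z\le z_0}E_{N,z}\,\ell\Big(\frac{s^*-s(z)}{\sqrt N}\Big)\ \ge\ E\,\ell\big(\mathcal Z/\sqrt{I_J}\big). \tag{10}$$

*For $s^*=\hat s$, the left side equals $E\,\ell(\mathcal Z/\sqrt I)$ for every $J$.*

**Proof of Theorem 4.** The key fact is that adding unseen survivors has the same effect on the block as letting the censoring hazard depend slightly on $X$.

**Lemma 6.** *There are designs $\mathcal E_{N,z}$ as described, and laws $P^e$ of $(T,\delta,X)$ for small $e\ge0$, such that:*

*(i) $P^0$ is the law of $(T,\delta,X)$ under $P$, and $dP^e/dP^0=1+e\,\xi^J+O(e^2)$ uniformly;*

*(ii) for $e=z/\sqrt N$, the total variation distance between the block of $\mathcal E_{N,z}$ and the block of ranks $r+1,\dots,r+n$ of an $N$-sample from $P^e$ tends to $0$, uniformly in $z\le z_0$.*

By (ii), the risks in (10) may be computed under an $N$-sample from $P^e$. There $(s^*-s)/N$ is an estimator of $e$. By (i) and (6), this family is differentiable in quadratic mean at $0$ with Fisher information $I_J$, and its tangent set $\{z\xi^J:z\ge0\}$ is a convex cone.

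The local asymptotic minimax theorem for convex tangent cones (van der Vaart (1998), Theorem 25.21) bounds the local risk of any estimator of $e$ from below by that of $\mathcal N(0,1/I_J)$. This is (10).

For $\hat s$, the first two identities in (6) give

$$E[\xi_1\xi_1^J]=E\int_a^bu(t,X)\Big\{q_J(X)-\frac{R(t,X)}{R(t)}\Big\}d\Lambda(t)=I.$$

Let $z_N\to z$. By (9) and Le Cam's third lemma, $(\hat s-s)/\sqrt N$ converges in law to $\mathcal N(z,1/I)$ under $P^{z_N/\sqrt N}$. By (ii), the risk of $\hat s$ therefore converges to $E\,\ell(\mathcal Z/\sqrt I)$ uniformly on $[0,z_0]$. ∎

### 3.5. The almost complete convergence of the corrected estimators

**Theorem 5.** *Under (H1)–(H7), for every compact $\mathcal S\subset(a,b)$,*

$$\sup_{y\in\mathcal S}|\hat f(y|x)-f_a(y|x)|=O_{a.co.}\Big(h_K^{\beta_1}+h_H^{\beta_2}+\sqrt{\frac{\log N}{Nh_H\phi}}\Big).$$

*If (H8) also holds, then $|\hat\theta(x)-\theta(x)|=O_{a.co.}(\varrho_N^{1/2})$.*

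These are the rates stated by Dabana et al. (2024) for the whole sample.

**Proof of Theorem 5.** By Theorem 3 and Lemma 1, uniformly in $i\in\mathcal I$,

$$\exp\Lambda_{\hat s}(T_i)=\frac{\bar G(a)}{\bar G(T_i)}\big(1+O_{a.co.}(\varepsilon_N)\big),\qquad \omega_i(\hat s)=\omega_i^\circ+O_{a.co.}(\varepsilon_N),$$

where

$$\omega_i^\circ=\frac{1-\delta_i-\Lambda(T_i)+\Lambda(a)}{\Lambda(b)-\Lambda(a)}.$$

We have

$$M_i(b)-M_i(a)=\{\Lambda(b)-\Lambda(a)\}\big(\omega_i^\circ\,\mathbb I_{\{a<T_i\le b\}}-\mathbb I_{\{T_i>b\}}\big),$$

and this is centred given $X_i$. Consequently

$$E\big[(1+\omega_i^\circ)\mathbb I_{\{a<T_i\le b\}}\mid X_i\big]=R(a,X_i).$$

An index that lies in exactly one of $\mathcal I$ and $\{i:a<T_i\le b\}$ has $T_i$ within $c\,\varepsilon_N$ of $a$ or $b$, outside an event of summable probability. By (H2), the conditional probability given $X_i$ that $T_i$ is this close is $O(\varepsilon_N)$. Lemma 2(ii) and (H4) now give

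$$\frac{\sum_{i\in\mathcal I}\{1+\omega_i(\hat s)\}K_i}{NEK_1}=\bar G(a)S(a|x)+O_{a.co.}(\varrho_N).$$

The terms in the numerator of (3) are nonnegative. Hence

$$\hat f(y|x)\le\big(1+O_{a.co.}(\varrho_N)\big)\,\frac{f^*(y)}{S(a|x)}\qquad(y\in W),$$

with equality when $[y-h_H,y+h_H]\subset W$. Lemma 2(i) gives the first assertion.

For the mode, use the inequality at $\hat\theta(x)$ and the equality at $\theta(x)$:

$$f_a(\hat\theta(x)|x)\ge\hat f(\hat\theta(x)|x)-O_{a.co.}(\varrho_N)\ge\hat f(\theta(x)|x)-O_{a.co.}(\varrho_N)\ge f_a(\theta(x)|x)-O_{a.co.}(\varrho_N).$$

Condition (H8) completes the proof. ∎

## 4. Numerical illustration

The simulated curves of Dabana et al. (2024) fall into two equally likely families. Let $C$ be standard exponential. Let $Y$ be standard exponential in the first family, and $\tau$ plus a standard exponential in the second. Take $a=0$ and $w=\exp(b)$.

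Then $v(X)$ equals $(w^2-1)/2$ or $w-1$, and $v_0=2(w-1)-2\log\{(w+1)/2\}$. Therefore

$$I=2\log\frac{w+1}2-\frac{4(w-1)}{w+3}.$$

| $w$ | $s$ | $I$ | $\sqrt{N/I}$ |
|---|---|---|---|
| 2 | 3750 | 0.0109 | 957 |
| 3 | 2222 | 0.0530 | 435 |
| 5 | 1200 | 0.1972 | 225 |
| 9 | 617 | 0.5522 | 135 |

**Table 1.** Asymptotic standard deviation of $\hat s$ for $N=10^4$. The values come from the formula, not from simulation.

Although the rate is parametric, large samples are needed in this example. By Theorem 4, no other estimator improves on these values in the local asymptotic minimax sense.

## 5. Appendix

We use two published inequalities.

The first is the Fuk–Nagaev inequality (Rio (2017), Theorem 6.2; Ferraty and Vieu (2006), Proposition A.11). Let $\zeta_i$ be centred and bounded by $1$, with $\alpha(l)\le cl^{-\gamma}$ and $\sum_{i,j\le N}|\mathrm{Cov}(\zeta_i,\zeta_j)|\le\sigma^2$. For $y>0$ and $m\ge1$,

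$$P\Big(\Big|\sum_{i\le N}\zeta_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{m\sigma^2}\Big)^{-m/2}+\frac{c'N}{m}\Big(\frac my\Big)^{\gamma+1}.$$

The triples $(Y_i,C_i,X_i)$ have the same mixing coefficients as the pairs $(Y_i,X_i)$. Suppose that $\sigma^2=cNp$ with $Np\ge N^\eta$, and take $m=\log^2N$. Then for every fixed $M$ and all large $N$,

$$P\Big(\Big|\sum_{i\le N}\zeta_i\Big|\ge M\sqrt{Np\log N}\Big)\le4N^{-c'M^2}+N^{1-\eta(\gamma+1)/2}(\log N)^{2\gamma+2}. \tag{11}$$

The second is from van de Geer (1995), Lemma 2.1. A martingale $\mathcal M$ starting at $0$, with jumps bounded by $B$, satisfies

$$P\big(|\mathcal M(\tau)|\ge y,\ \langle\mathcal M\rangle(\tau)\le\sigma^2\big)\le2\exp\Big\{-\frac{y^2}{2(By+\sigma^2)}\Big\}. \tag{12}$$

**Proof of Lemma 1.** Apply (11) with $p=\eta=1$ to the centred versions of $\psi_j(X_i)\mathbb I_{\{T_i\ge t\}}$ and $\psi_j(X_i)(1-\delta_i)\mathbb I_{\{T_i\le t\}}$. Do this for all $j$ and for $t$ on a grid of mesh $N^{-1/2}$ in $[0,\tau]$. For large $M$, the total failure probability is at most $N^{1-\gamma/2}$ times a power of $\log N$, which is summable.

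The sums are monotone in $t$ and the means are Lipschitz, so the bounds extend to all $t$. Since $-R'\ge\lambda R\ge c$ almost everywhere, the bound on $N_0$ gives the bounds on $a_N$ and $b_N$. The bound on $D_j$ follows by subtracting the value at $a_N$.

In $\Lambda_s(t)=\int_{(a_N,t]}dD_0/N_0$, replacing $N_0$ by $NR$ costs $O_{a.co.}(\varepsilon_N)$. Integration by parts against the monotone function $1/R$ then gives the claim for $z=s$. Finally, $|\Lambda_z-\Lambda_s|\le 2N|z-s|/s^2$ for $z\ge s/2$. ∎

**Proof of Lemma 2.** By independence,

$$Ef^*(y)=\frac1{EK_1}E\Big[K_1\int_0^\infty\frac1{h_H}H\Big(\frac{y-t}{h_H}\Big)f(t|X_1)\,dt\Big].$$

By (H4), this is at most $f(y|x)+O(h_K^{\beta_1}+h_H^{\beta_2})$, with equality when $y\ge h_H$.

The summands of $f^*$ are bounded by $cK_i\mathbb I_{\{|Y_i-y|\le h_H\}}$. Their variance is thus $O(\phi h_H)$. By (H5) and the covariance inequality for bounded mixing variables, their covariance at lag $l$ is $O(\min\{\phi^{1+\epsilon}h_H^2,l^{-\gamma}\})$. Splitting the sum over $l$ at $1/(\phi^\epsilon h_H)$ gives

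$$\sigma^2\le cN\{\phi h_H+(\phi^\epsilon h_H)^{\gamma-1}\}\le c'N\phi h_H.$$

Apply (11) with $p=\phi h_H$ on a grid of mesh $N^{-3}$, noting that $EK_1\ge c\phi$. By (H7), the total failure probability is summable. Between grid points, $f^*$ and its mean vary by at most $cN^{-3}/(h_H^2\phi)\le c/N$. This proves (i).

Part (ii) follows from the same covariance bound with $h_H$ replaced by $1$, and needs no grid. ∎

**Proof of Lemma 3.** By (H2), $c\,E\psi_j(X)\le R_j(t)\le E\psi_j(X)$. Thus $v_jR_j(t)$ and $\bar v_k$ lie between two positive constants, and $u_k$ is uniformly bounded.

Let $\mathcal B_k$ be the σ-field generated by the cells. For a bounded Lipschitz function $g$, the value of $g$ at the nearest centre is $\mathcal B_k$-measurable and converges pointwise to $g$. Such functions are dense in $L^2(\mu)$. Hence

$$E[g\mid\mathcal B_k]\to g\ \text{ in }L^2(\mu)\quad\text{for every }g\in L^2(\mu). \tag{13}$$

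Put $R^{(k)}(t,\cdot)=E[R(t,\cdot)\mid\mathcal B_k]$ and $v^{(k)}(x)=\int_a^b d\Lambda(t)/R^{(k)}(t,x)$. These converge in $L^2$ to $R(t,x)$ and $v(x)$, and they are bounded away from $0$ and $\infty$.

The cells with $\mu(B_j)<k^{-3/2}$ have total mass at most $k^{-1/2}$, and they contribute $O(k^{-1/2})$ to $\sum_{j\ge1}1/v_j$. For $x$ in any other cell $B_j$,

$$R_j(t)=\mu(B_j)R^{(k)}(t,x)\big(1+O(k^{-1/2})\big),\qquad \frac1{v_j}=\frac{\mu(B_j)}{v^{(k)}(x)}\big(1+O(k^{-1/2})\big).$$

Summing the second relation over these cells gives $\bar v_k\to\bar v$. On the same cells,

$$u_k(t,x)=\frac{\bar v_k}{v^{(k)}(x)R^{(k)}(t,x)}-\frac1{R(t)}+O(k^{-1/2}).$$

The convergence of $u_k$ follows. ∎

**Proof of Lemma 4.** Since $\int w_t\,dD_0=0$, the unknown $s_j$ can be inserted at no cost:

$$U_j(t)-s\Delta_j(t)=\int w_t\,(N_j\,dD_0-N_0\,dD_j).$$

By Lemma 1 and integration by parts, both $\int_{(a_N,t]}N_j\,dD_0$ and $\int_{(a_N,t]}N_0\,dD_j$ equal $N^2\int_a^tR_jR\,d\Lambda+\tilde O(N^{3/2})$. Hence

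$$\sup_{j,t}|U_j(t)-s\Delta_j(t)|=\tilde O(N^{3/2}). \tag{14}$$

We now bound the denominator of $\tilde s$ from below. Put $F(t,x)=\int_a^tR(\cdot,x)\,d\Lambda$, $F(t)=EF(t,X)$ and

$$\chi_t(x)=F(t,x)-F(b,x)F(t)/F(b).$$

Then $E\chi_t(X)=0$, and Lemma 1 gives

$$\Delta_j(t)=N\,E[\psi_j(X)\chi_t(X)]+\tilde O(N^{1/2}).$$

If $\chi_t(X)=0$ almost surely for every $t$, differentiating in $t$ shows that $R(t,X)/R(t)$ does not depend on $t$. This contradicts (H3). So we may fix $t\in(a,b)$ with $E|\chi_t(X)|>0$. By (13),

$$\sum_{j\ge1}\big|E[\psi_j(X)\chi_t(X)]\big|=(1-k^{-1})\,E\big|E[\chi_t\mid\mathcal B_k]\big|\to E|\chi_t(X)|.$$

Thus $\max_{j,t}|\Delta_j(t)|\ge cN/k$ outside an event of summable probability. With (14), this gives $\tilde s-s=\tilde O(N^{1/2})$.

Finally, the definition of $\tilde s_j$ gives

$$(\tilde s_j-s_j)\Lambda_{\tilde s}(b_N)=D_j(b_N)-\int N_j\,d\Lambda_{\tilde s}.$$

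By Lemma 1 and integration by parts, both terms on the right equal $N\int_a^bR_j\,d\Lambda+\tilde O(N^{1/2})$. Also $\Lambda_{\tilde s}(b_N)=\Lambda(b)-\Lambda(a)+\tilde O(N^{-1/2})$, which completes the proof. ∎

**Proof of Lemma 5.** On $\{b_N\le\tau\}$, the difference between $Z_j$ and the stated sum is $\sum_i\int_0^\tau\psi_j(X_i)g_j\,dM_i$, where

$$g_j(t)=\frac{\mathbb I_W(t)}{N_j(t)}-\frac{\mathbb I_{(a,b]}(t)}{NR_j(t)}$$

is predictable. By Lemma 1, $g_j=\tilde O(N^{-3/2})$ on $W\cap(a,b]$. On the symmetric difference of these two intervals, which has length $\tilde O(N^{-1/2})$, we have $g_j=\tilde O(N^{-1})$. The predictable variation is therefore at most $N\int_0^\tau g_j^2\,d\Lambda=\tilde O(N^{-3/2})$.

Truncate $g_j$ at $N^{-1}$ times a large power of $\log N$. This changes it only on an event of summable probability, and it bounds the jumps of the martingale. Inequality (12) and a union bound over $j$ give the first equality. The second follows from Hoeffding's inequality, conditionally on the $(Y_i,X_i)$. ∎

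**Proof of Lemma 6.** Let $\lambda_Y(t|x)=f(t|x)/S(t|x)$. Define $\lambda_e(t)=\lambda(t)\{1-e/R(t)\}$ on $J$ and $\lambda_e=\lambda$ elsewhere, and let $\bar G_e$ be the corresponding survival function. On $J$, let $R^e(t,x)$ solve the linear equation

$$-\partial_tR^e=\lambda_YR^e+\lambda_e\,(R^e+e\,q_J),\qquad R^e(a',x)=R(a',x).$$

By Gronwall's inequality, $R^e=R+O(e)$ uniformly.

*The laws $P^e$.* Keep the law of $(Y,X)$. Let $C$ be independent of $Y$ given $X$, with conditional hazard rate $\lambda$ off $J$ and

$$\lambda^e=\lambda_e\,(1+e\,q_J/R^e)=\lambda\,\{1+e\,u_J+O(e^2)\}\quad\text{on }J.$$

Let $P^e$ be the resulting law of $(T,\delta,X)$. Then $P^e(T>t\mid X=x)=R^e(t,x)$ on $J$, and

$$\frac{dP^e}{dP^0}=\Big(\frac{\lambda^e}{\lambda}(T,X)\Big)^{1-\delta}\exp\Big\{-\int_0^T(\lambda^e-\lambda)\,dt\Big\}=1+e\,\xi^J+O(e^2).$$

This proves (i).

*The designs.* Put $\bar g=\bar G(a')$ and

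$$S_e(t,x)=\begin{cases}S(t|x)+e\,q_J(x)/\bar g,& t\le a',\\[2pt] \{R^e(t,x)+e\,q_J(x)\}/\bar G_e(t),& t\in J,\\[2pt] S_e(b',x)\,S(t|x)/S(b'|x),& t>b'.\end{cases}$$

This function is continuous in $t$. It is nonincreasing, because $-\partial_tS_e=\lambda_YR^e/\bar G_e$ on $J$. Define $P_e$ by

$$P_e(Y>t,X\in dx)=\frac{S_e(t,x)\,\mu(dx)}{1+e/\bar g},$$

with $C$ independent of $(Y,X)$ and of hazard rate $\lambda_e$. For small $e$, this law satisfies (H1)–(H3) and is within $O(e)$ of $P$.

Before normalization, its uncensored and censored subdensities on $J$ are $\lambda_YR^e$ and $\lambda_e(R^e+e\,q_J)=\lambda^eR^e$. These are exactly the subdensities of $P^e$. Comparing the two laws off $J$ as well, we find that the law of $(T,\delta,X)$ under $P_e$ is

$$\frac{P^e+e\,\Pi^++e(\bar g^{-1}-1)\,\Pi^-}{1+e/\bar g}, \tag{15}$$

where $\Pi^+$ and $\Pi^-$ are probability laws carried by $\{T>b'\}$ and $\{T\le a'\}$. The last term is absent when $a'=0$.

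Let $\mathcal E_{N,z}$ use $P_e$ with $e=z/\sqrt N$. It has a block of size $n$, with $r+\lfloor Ne(\bar g^{-1}-1)\rfloor$ records below and $s+\lfloor Ne\rfloor$ above.

*Comparison of the blocks.* Remove the observations drawn from $\Pi^+$ and $\Pi^-$ in (15). Their numbers are binomial, with means $Ne+O(1)$ and $Ne(\bar g^{-1}-1)+O(1)$ and variances $O(\sqrt N)$. With probability tending to one the block lies in $J$. It is then a block of size $n$ of the remaining $P^e$-sample, with $r'=r+O_P(N^{1/4})$ records below and $s'=s+O_P(N^{1/4})$ above. When $a=0$ we have $r'=r=0$.

Given its smallest and largest times, the law of such a block does not depend on $(r',s')$. These two times are a fixed function of three independent gamma variables with shapes $r'+1$, $n-1$ and $s'+1$. Gamma laws with shapes $l$ and $l+o(\sqrt l)$ are at total variation distance $o(1)$. All these bounds are uniform in $z\le z_0$, which proves (ii). ∎

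## Conclusion

Under independent censoring with a positive hazard rate, a block of order statistics cannot be treated as a sample: the Kaplan–Meier weights send the mode estimator to its upper end whenever the density is positive there. The block nevertheless determines the correction it needs, exactly when the hazard of the response depends on the covariate. The number of missing survivors is then estimated at the parametric rate, efficiently for independent data, and the usual kernel rates are restored.

Our results are for a fixed law satisfying (H3). Inference that remains valid as $I\to0$, and the case of serially dependent censoring times, are left open.
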